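# Privacy ∩ Exact Fairness: A Sharp Threshold in the Number of Decisions Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A useful classifier that is fair on every run cannot be published under pure differential privacy. We ask how many of its decisions can be seen. Consider binary decisions for at most $n$ people in $k$ disjoint groups of size at least $m$, with acceptance rates that must be equal, up to rounding, on every run. Fix $k$, $\epsilon$, a margin $\eta>0$ and a bound on $n/m$, and let $m$ grow. Against an observer who sees at most $(1-e^{-\epsilon}-\eta)m$ decisions of other people, an efficient $\epsilon$-private algorithm loses only $O(\log n)$ in expected total utility. Against one who sees $(1-e^{-\epsilon}+\eta)m$, every $\epsilon$-private algorithm loses $\Omega(n)$ on some input, even if the rates may differ by a small constant. For two equal groups, small $\epsilon$ and a range of $\delta$, we also determine up to constants the loss under $(\epsilon,\delta)$-privacy against large coalitions. Finally, for a classifier that answers queries and satisfies equal opportunity exactly on its sample, the corresponding threshold is $\epsilon m$ queries.

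## 1 Preliminaries

Cummings, Gupta, Kimpara and Morgenstern [CGKM] argue that a purely private algorithm cannot release an exactly fair hypothesis, and so they relax fairness. But a lender or an admissions office need not release a hypothesis. It issues decisions, and an observer usually sees only some of them. We keep fairness exact and determine how many decisions the observer may see.

A database is a vector $Z=(z_1,\dots,z_n)$. Each entry is either $\bot$, meaning that person $i$ is absent, or a pair $(a_i,s_i)$. Here $a_i\in[k]$ is the protected attribute, with $k\ge2$, and the score $s_i\in[-1,1]$ is the gain from accepting $i$. Let $Z_a$ be the set of people in group $a$, and let $n_a=|Z_a|$. We call $Z$ *admissible* if every $n_a\ge m$. The numbers $n,k,m$ are public, and the group sizes are not.

**Definition 1 (Neighbors).** Two databases are neighbors at $j$ if one is obtained from the other by adding person $j$, removing person $j$, or changing $s_j$.

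An algorithm outputs decisions $d\in\{0,1\}^n$, with $d_i=0$ for absent people. Let $G_a(d)$ be the number accepted in group $a$.

**Definition 2 (Exact fairness).** The vector $d$ is exactly fair if there is a rate $\rho\in[0,1]$ with $|G_a(d)-\rho n_a|<1$ for all $a$. That is, each group receives its proportional share, rounded up or down. The discrimination of an arbitrary $d$ is
$$\Gamma(d)=\max_a G_a(d)/n_a-\min_a G_a(d)/n_a .$$
An algorithm is exactly fair if its output is exactly fair with probability one on every admissible database.

**Definition 3 (Coalition privacy [KMRR]).** An algorithm $\mathcal A$ is $(\epsilon,\delta,t)$-private if, for all admissible neighbors $Z,Z'$ at $j$, all $T\subseteq[n]\setminus\{j\}$ with $|T|\le t$, and all $E\subseteq\{0,1\}^T$,
$$\Pr[\mathcal A(Z)_T\in E]\le e^\epsilon\Pr[\mathcal A(Z')_T\in E]+\delta .$$

The observer may know all the other records. Only its view of the decisions is limited. The case $t=n-1$ is joint differential privacy [KPRU], and $t=1$ is marginal differential privacy.

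**Definition 4 (Regret).** Let $u(Z,d)=\sum_i s_id_i$, and let $\mathrm{OPT}(Z)$ be its maximum over exactly fair $d$. The regret of $\mathcal A$ is the supremum of $\mathrm{OPT}(Z)-\mathbb E\,u(Z,\mathcal A(Z))$ over admissible $Z$.

Regret is a total over all people. If $s_i=2\Pr[y_i=1]-1$, it is the expected number of additional mistakes.

### 1.1 Brief summary

**Pure privacy.** The threshold is
$$t^*=(1-e^{-\epsilon})\,m .$$
If $t\le t^*-4k-16$, an exactly fair $(\epsilon,0,t)$-private algorithm has regret at most $43kn\ln(2n)/(t^*-t)$ (Theorem 2). If $t\ge t^*+\eta m$ and $m$ is large, the regret is $\Omega_{\epsilon,\eta}(m)$, even when a small constant discrimination is allowed (Theorem 1). For fixed $k$ and $\epsilon$ and bounded $n/m$, regret therefore jumps from logarithmic to linear. The location of the jump depends only on $\epsilon$ and the smallest group.

**Approximate privacy.** Take two groups of size $n/2$, small $\epsilon$, $e^{-\epsilon n}\le\delta\le n^{-4}$ and $100\epsilon n\le t<n$. The optimal regret of an exactly fair algorithm is then
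$$\Theta\Big(\min\Big\{n,\ \frac{t}{n-t}\cdot\frac{\ln(1/\delta)}{\epsilon^2}\Big\}\Big)$$
(Theorems 3 and 4). In particular, regret $n/100$ is possible when only $O(\epsilon^{-2}\ln(1/\delta))$ decisions go unseen.

**Classifiers.** Section 5 returns to the learning problem of [CGKM], with a finite hypothesis class and at least $m$ positive examples per group. An unreleased, group-aware classifier can satisfy equal opportunity exactly on its sample and answer $t<\epsilon m$ adaptive queries under ordinary $\epsilon$-differential privacy. Its expected training error exceeds the benchmark of [CGKM] by at most $8(\ln|\mathcal H|+1)/(\epsilon m-t)$. With $(\epsilon+\eta)m$ queries, constant excess error is unavoidable (Theorems 5 and 6).

### 1.2 Earlier work

Agarwal [A] extends the impossibility of [CGKM] to approximate fairness. Private fair learners such as those of [CGKM, J+, XY] guarantee approximate fairness with high probability. Khalili et al. [KZAS] study the fairness of selection probabilities under the exponential mechanism. None of these gives exact fairness on every run.

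Jointly private allocation algorithms [HHRRW, HHRW] leave slack in the supply constraints or allow some violation. Kannan, Morgenstern, Rogers and Roth [KMRR] show that exchanges, which must clear exactly, are incompatible with joint privacy but compatible with $(\epsilon,\delta)$ marginal privacy. They propose coalition privacy for future work and observe that it does not follow from marginal privacy by composition. We know of no earlier sharp threshold in the coalition size.

We borrow several ideas:

- choosing at random who bears an adjustment [KMRR];
- the exponential mechanism [MT];
- private public parameters from which individual decisions are computed [HHRRW];
- lower bounds by group privacy [HT];
- hiding one bit among other people's random bits [CSUZZ];
- one-sided noise that preserves feasibility [MSVV].

## 2 Fairness, accuracy and pure privacy are incompatible above the threshold

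The attack uses the event that the coalition sees no mistakes. We change a few scores so that fairness forces mistakes in one group or another, and we place the coalition so that both choices are equally visible.

**Theorem 1.** For all $\epsilon,\eta>0$ there is $c>0$ such that the following holds for $m\ge1/c$ and $t\ge(1-e^{-\epsilon}+\eta)m$. Every $(\epsilon,0,t)$-private algorithm whose output always satisfies $\Gamma(d)\le c$ has regret at least $cm$. This holds even if only the scores are private, for any fixed assignment of people to groups whose smallest group has size $m$.

An exactly fair vector has $\Gamma<2/m$, so the theorem covers exactly fair algorithms once $m\ge2/c$.

**Proof.** We may assume $\eta\le e^{-\epsilon}$. Put $\tau=1-e^{-\epsilon}+\eta/2$ and $\lambda=-\ln(1-\tau)>\epsilon$. Choose $\zeta\in(0,1/2)$ such that
$$\zeta\lambda\le\eta/4,\qquad \lambda':=\lambda-\zeta(e^\lambda-1)>\epsilon ,$$
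and let $J=\lfloor\zeta m\rfloor$. Say group 1 has size $m$ and group 2 has size $m'\ge m$.

Fix a set $B$ of $\lceil Jm'/m\rceil$ people in group 2. In the database $Z^*$, members of $B$ have score $-1$, the rest of groups 1 and 2 have score $1$, and everyone else has score $0$. For a $J$-subset $S$ of group 1, obtain $Z^S$ by changing the scores in $S$ to $-1$.

Call a person *wrong* if they are rejected and in group 1 outside $S$, or accepted and in $B$. Let $F_1$ and $F_2$ count the two kinds. On $Z^S$, following the sign of every nonzero score is compatible with exact fairness at rate $1-J/m$. So if the regret is $R$, then $\mathbb E[F_1+F_2]\le R$ on $Z^S$.

Form $T$ by independently including each member of group 1 outside $S$ with probability $\tau$, and each member of $B$ with probability $1-e^{-\lambda m/m'}$. Then
$$\mathbb E|T|\le\tau m+\lambda(J+1)\le t-\eta m/4+\lambda .$$
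By Chebyshev's inequality, $\Pr[|T|\le t]\ge1/2$ for large $m$.

Let $E$ be the event that $|T|\le t$ and $T$ contains no wrong person. Given $d$, the set $T$ avoids the wrong people with probability $\exp(-\lambda(F_1+F_2m/m'))$. Conditioning on this makes $T$ stochastically smaller. By Jensen's inequality,
$$\Pr_{Z^S}[E]\ge\tfrac12e^{-\lambda R}.$$

Now run the algorithm on $Z^*$, and let $F$ be the total number rejected in group 1. The bound on $\Gamma$ gives $F/m\ge(|B|-F_2)/m'-c$, and hence
$$F+F_2m/m'\ge J-cm .$$
Choose $S$ uniformly at random. It is independent of $d$, so $F-F_1$ is hypergeometric given $d$. By Fact 3 in the appendix, $\mathbb E_S\,e^{\lambda(F-F_1)}\le\exp(\zeta(e^\lambda-1)F)$. Therefore
$$\mathbb E_S\Pr_{Z^*}[E]\le e^{-\lambda'(J-cm)}.$$

The set $T$ is disjoint from $S$, so group privacy gives $\Pr_{Z^S}[E]\le e^{\epsilon J}\Pr_{Z^*}[E]$. Combining the three bounds,
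$$\lambda R\ge(\lambda'-\epsilon)J-\lambda'cm-\ln2 .$$
The right side is at least $\lambda cm$ when $c$ is small enough and $m\ge1/c$. $\square$

## 3 Exact fairness with pure privacy below the threshold

We run an exponential mechanism over exactly fair decision vectors. The important choice is its base measure, which gives equal prior mass to each *count* of acceptances among high scorers and among low scorers. A very weak preference for utility then suffices. As a result, a change in one record can be absorbed by reversing further decisions at random, and the coalition misses these reversals with probability about $1-t/m$. The condition $1-t/m\ge e^{-\epsilon}$ is the threshold.

Give person $i$ the key $n\lceil ns_i\rceil+i$. Keys are distinct. In any group, the $G$ people with the highest keys have total score within $G/n$ of the best $G$-subset. Let $\Theta=\{-n^2,\dots,n^2+n\}$, so that $|\Theta|\le4n^2$. A cutoff $\theta\in\Theta$ splits any population into two *tiers*: those with key above $\theta$, and the rest.

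Let $\beta_\theta$ be the following distribution on decisions. Draw an independent uniform bias in $[0,1]$ for each tier, and accept each person independently with the bias of their tier. If $N_{cb}$ people in tier $c$ receive decision $b$, then
$$\beta_\theta(d)=\prod_{c}\frac{N_{c1}!\,N_{c0}!}{(N_{c1}+N_{c0}+1)!}.$$
By construction, the marginal of $\beta_\theta$ on a subpopulation is $\beta_\theta$ for that subpopulation.

Let $\varphi(x)=\max\{0,1-|x|\}$, and let $\kappa>0$ be a parameter.

$\mathcal A^\kappa$: Draw $\rho\in[0,1]$, $(\theta_1,\dots,\theta_k)\in\Theta^k$ and $d$ with density proportional to
$$e^{\kappa u(Z,d)}\prod_{a=1}^k\beta_{\theta_a}(d|_{Z_a})\;\varphi\big(G_a(d)-\rho n_a\big),\tag{1}$$
and output $d$.

The factors $\varphi$ make every output exactly fair. We first show that the weight of a view changes slowly with the number of acceptances.

**Lemma 1.** Take $N$ people split into two tiers, with any scores in $[-1,1]$. Fix the decisions of some of them, with $t^1$ acceptances and $t^0$ rejections. Let $f(G)$ be the sum of $\beta_\theta(d)e^{\kappa\sum_i s_id_i}$ over the completions $d$ with $G$ acceptances in total. For $0\le G\le N$,
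$$f(G-1)\ge\Big(1-\kappa-\frac{t^1+1}{G+1}\Big)f(G),\qquad f(G+1)\ge\Big(1-\kappa-\frac{t^0+1}{N-G+1}\Big)f(G).\tag{2}$$

**Proof.** Count pairs $(d,i)$, where $d$ contributes to $f(G)$ and $i$ is an accepted person whose decision is not fixed. Give each pair the weight of $d$. The total is $(G-t^1)f(G)$.

Rejecting $i$ gives a vector $d'$ that contributes to $f(G-1)$. Let $N_{cb}$ be the counts of $d'$. There are at most $N_{c0}$ ways to accept one more person in tier $c$. Each multiplies the weight by at most $e^\kappa(N_{c1}+1)/N_{c0}$. Since $\sum_c(N_{c1}+1)=G+1$,
$$(G-t^1)f(G)\le e^\kappa(G+1)f(G-1).$$
This implies the first inequality. The second follows by exchanging acceptance and rejection. $\square$

The inequalities (2) are linear in $f$, so they still hold after summing over $\theta$. Extend $f$ to the reals by linear interpolation:
$$f(x)=\sum_Gf(G)\varphi(G-x)=\mathbb E f(\lfloor x+U\rfloor),\qquad U\text{ uniform on }[0,1).$$

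**Lemma 2.** Let $f\ge0$ satisfy (2) and vanish at integers outside $[0,N]$.

(a) If $0<x\le N$ and $0\le\sigma\le1$, then $f(x-\sigma)\ge\big(1-\kappa-\frac{t^1+1}{x}\big)f(x)$.

(b) If $x,\sigma\ge0$ and $x+\sigma<N$, then $f(x+\sigma)\ge(1-\max\{\sigma,1\}\,\tau)f(x)$, where $\tau=\kappa+\frac{t^0+1}{N-x-\sigma}$.

**Proof.** For (a), use the same $U$ at both points. The integer $G=\lfloor x+U\rfloor$ decreases by at most one, and $G+1>x$. Now apply (2).

For (b), we may assume $\max\{\sigma,1\}\tau<1$. By (2), $f(G+1)\ge(1-\tau)f(G)$ for every integer $G<x+\sigma$. The same coupling shows that a step to the right of length at most one, within $[x,x+\sigma]$, multiplies $f$ by at least $1-\tau$. This settles $\sigma\le1$.

On an interval $(G,G+1)$ with $G<x+\sigma$, the slope of $f$ is at least $-\tau f(G)$ and its value is at least $(1-\tau)f(G)$. So $f'\ge-\frac{\tau}{1-\tau}f$, and a step of length $r$ multiplies $f$ by at least $1-\frac{r\tau}{1-\tau}$. Write $\sigma=q+r$ with an integer $q\ge1$ and $r\in[0,1)$. The total factor is at least
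$$(1-\tau)^q\Big(1-\frac{r\tau}{1-\tau}\Big)=(1-\tau)^{q-1}\big(1-(1+r)\tau\big)\ge1-\sigma\tau.\qquad\square$$

For a view $v\in\{0,1\}^T$, let $W_Z(v)$ be the total mass of (1) on outcomes with $d_T=v$. The normalizing constant is $W_Z(\emptyset)$.

**Lemma 3.** Let $Z,Z'$ be admissible neighbors at $j\notin T$, and put $c_0=k+4+2\kappa n$. Then
$$W_{Z'}(v)\ge\Big(1-\frac{|T|+c_0}{m}\Big)W_Z(v).$$

**Proof.** We may assume that all members of $T$ are present and that $j$ belongs to group 1. Let $n_1,n_1'$ be the sizes of that group in $Z,Z'$. Let $t_a^1,t_a^0$ count the acceptances and rejections of $v$ in group $a$.

*Step 1: a common expression for both databases.* For $a\ge2$, let $f_a$ be the function of Lemma 1 for group $a$ and the view $v$, summed over cutoffs. Put $\Pi(\rho)=\prod_{a\ge2}f_a(\rho n_a)$. This is the same for $Z$ and $Z'$.

For group 1, form a population $P$ consisting of its members other than $j$, together with one copy of $j$ for each database in which $j$ is present. Each copy is placed in a tier by its own key, but has score $0$ in the exponent. Fix decisions $b$ for the $Z$-copy and $b'$ for the $Z'$-copy. A missing copy has only the value $0$. Let $g_{bb'}$ be the function of Lemma 1 for $P$, with the decisions $v,b,b'$ fixed, summed over cutoffs. It has at most $t_1^1+2$ fixed acceptances.

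Summing out the unused copy, by the marginal property of $\beta_\theta$, gives
$$W_Z(v)=\sum_{b,b'}e^{\kappa s_jb}\int_0^1g_{bb'}(\rho n_1+b')\,\Pi(\rho)\,d\rho,$$
$$W_{Z'}(v)=\sum_{b,b'}e^{\kappa s'_jb'}\int_0^1g_{bb'}(\rho n_1'+b)\,\Pi(\rho)\,d\rho ,$$
where a missing score is read as $0$. We compare the sums term by term. Fix $b,b'$ and write
$$x(\rho)=\rho n_1+b',\qquad x'(\rho)=\rho n_1'+b,\qquad \Phi=g_{bb'}(x)\,\Pi,\qquad \Phi'=g_{bb'}(x')\,\Pi .$$

The difference $x-x'$ equals $b'-b$, $\rho-b$ or $b'-\rho$, according to the type of neighbor. In each case it has constant sign on $[0,1]$ and absolute value at most one. We may assume $x\ge x'$. Otherwise, count rejections in place of acceptances and replace $\rho$ by $1-\rho$. This preserves (2) and the form of both integrals, and it reverses the sign.

*Step 2: two ways to absorb the difference.* The first is to accept fewer people in group 1. Since $x(\rho)\ge\rho m$, Lemma 2(a) gives
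$$\rho\,\Phi'(\rho)\ge\Big(\rho-\kappa-\frac{t_1^1+3}{m}\Big)\Phi(\rho).\tag{3}$$

The second is to accept more people in the other groups. Define $\rho'$ by $x'(\rho')=x(\rho)$, so that $0\le\rho'-\rho\le1/m$. If $\rho'<1$, apply Lemma 2(b) to each $f_a$ with $\sigma=(\rho'-\rho)n_a$. Since $\max\{\sigma,1\}\le n_a/m$, we obtain
$$(1-\rho')_+\,\Phi'(\rho')\ge\Big(1-\rho'-\sum_{a\ge2}\frac{\kappa n_a+t_a^0+1}{m}\Big)\Phi(\rho).\tag{4}$$
If $\rho'\ge1$, then (4) is trivial.

A member of the coalition is counted in at most one of (3) and (4). Adding them gives
$$\rho\,\Phi'(\rho)+(1-\rho')_+\,\Phi'(\rho')\ge\Big(1-\frac{|T|+k+3+\kappa n}{m}\Big)\Phi(\rho).$$

*Step 3: integration.* Integrate over $\rho\in[0,1]$. The map $\rho\mapsto\rho'$ is affine and nonnegative, with $d\rho/d\rho'=n_1'/n_1\le1+1/m$. So the left side integrates to at most $(1+1/m)\int_0^1\Phi'$. Finally, the factors $e^{\kappa s_jb}$ and $e^{\kappa s_j'b'}$ have ratio at most $e^{2\kappa}$, and $2\kappa\le\kappa n/m$. These two losses add at most $(1+\kappa n)/m$, which proves the lemma. $\square$

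**Theorem 2 (Exactly fair private decisions).** Let $\epsilon>0$, and suppose $\Delta:=(1-e^{-\epsilon})m-t\ge4k+16$. With $\kappa=\Delta/(8n)$, the algorithm $\mathcal A^\kappa$ is exactly fair and $(\epsilon,0,t)$-private, and its regret is at most
$$\frac{43\,kn\ln(2n)}{\Delta}.$$
It can be run with $\mathrm{poly}(n)$ real arithmetic operations.

**Proof.** *Privacy.* Apply Lemma 3 to $v$, and again to the empty view with $Z$ and $Z'$ exchanged. Since $2c_0\le\Delta$,
$$\frac{W_{Z'}(v)}{W_{Z'}(\emptyset)}\ge\Big(1-\frac{t+2c_0}{m}\Big)\frac{W_Z(v)}{W_Z(\emptyset)}\ge e^{-\epsilon}\frac{W_Z(v)}{W_Z(\emptyset)} .$$

*Regret.* Write $M(\kappa)=W_Z(\emptyset)$. Then $M(0)\le(4n^2)^k$. Let $d^*$ be optimal, with rate $\rho^*$. For any $\rho\in[0,1]$ within $1/n$ of $\rho^*$, let $G_a'$ be an integer nearest to $\rho n_a$. Then
$$\sum_a|G'_a-G_a(d^*)|\le\tfrac32k+1\le2k .$$
Accept the $G_a'$ highest keys in each group, and choose cutoffs that separate them from the rest. This vector has utility at least $\mathrm{OPT}-2k-1$. Each factor $\beta_{\theta_a}$ is at least $n^{-2}$, and each factor $\varphi$ is at least $1/2$. Hence
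$$M(\kappa)\ge n^{-1}(2n^2)^{-k}e^{\kappa(\mathrm{OPT}-2k-1)} .$$
The function $\ln M$ is convex, and its derivative is the expected utility. So
$$\mathbb E\,u\ge\frac{\ln M(\kappa)-\ln M(0)}{\kappa}\ge\mathrm{OPT}-2k-1-\frac{5k\ln(2n)}{\kappa},$$
which gives the stated bound.

*Running time.* Fix a cutoff and the number accepted in each tier. Then $\beta_\theta$ is constant, and the sum of the exponential weights is a product of two elementary symmetric polynomials in the numbers $e^{\kappa s_i}$. Dynamic programming therefore computes $f_a(G)$ for every group and any view. Now
$$W_Z(v)=\int_0^1\prod_{a=1}^kf_a(\rho n_a)\,d\rho ,$$
and the integrand is piecewise polynomial, with degree at most $k$ and at most $n$ pieces. So every $W_Z(v)$ can be computed in polynomial time, and we can sample the decisions one at a time from their conditional distributions. $\square$

**Remarks.**

1. Admissibility is not needed for privacy. Pad each small group to size $m$ with dummy records, replacing $n$ by $n+km$. Adding a person to a small group then replaces one record by another in the same group, which the proof of Lemma 3 covers. A change of protected attribute is a removal followed by an addition, and costs $2\epsilon$.
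2. For parity conditional on a recorded stratum, run the algorithm separately in each stratum. Here $m$ must bound the size of each group within each stratum.
3. We do not know whether the factor $k\ln n$ is necessary.

## 4 Exact fairness with $(\epsilon,\delta)$-privacy

The event used in Theorem 1 is exponentially unlikely, so a positive $\delta$ can help. We now determine by how much.

### 4.1 A lower bound

**Theorem 3.** There are absolute constants $\epsilon_0,c>0$ such that the following holds. Let $k=2$, $n=2m$, $\epsilon\le\epsilon_0$, $e^{-\epsilon n}\le\delta\le n^{-4}$ and $100\epsilon n\le t<n$. Every exactly fair $(\epsilon,\delta,t)$-private algorithm has regret
$$R\ge c\min\Big\{n,\ \frac{t\ln(1/\delta)}{\epsilon^2(n-t)}\Big\}.$$

**Proof.** Put $L=\ln(1/\delta)$. Since $4\ln n\le L\le\epsilon n$, both $n$ and $L$ are large when $\epsilon_0$ is small, and $\delta\le\epsilon^4$. We may assume $R\le m/20$.

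*Step 1: a symmetric problem.* Given $q\in\{0,1\}^n$, assign scores $2q_i-1$ in group 1 and $1-2q_i$ in group 2. Obtain $\tilde d$ from $d$ by complementing the decisions in group 2. Exact fairness means that $\tilde d$ has between $m-1$ and $m+1$ ones. The expected Hamming distance from $\tilde d$ to $q$ is at most $R+|\sum_iq_i-m|$.

Permute $q$ uniformly at random and undo the permutation on $\tilde d$. This preserves both properties and privacy. So we may assume that coordinates with equal values of $q$ are exchangeable.

Partition $[n]$ into $A,S,B$ with $|A|=m$ and $|S|=8$. We compare $q^0=\mathbf 1_A$ with $q^1=\mathbf 1_{A\cup S}$, and write $\mathbb E_0,\mathbb E_1$ for the two expectations. Let $F_A$ count the zeros of $\tilde d$ in $A$, let $F_B$ count its ones in $B$, and let $K$ count its ones in $S$. Fairness gives
$$|F_A-F_B-K|\le1.\tag{5}$$

*Step 2: the observer.* Let
$$\omega=\min\Big\{\frac{t}{2(n-t)},\ \frac{50\epsilon^2n}{L}\Big\}\ge50\epsilon,\qquad\tau=\frac{\omega}{1+\omega}.$$
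Include each member of $A\cup B$ in $T$ independently with probability $\tau$. We have $\frac{2\omega}{1+2\omega}\le t/n$ and
$$\mathrm{KL}\Big(\frac{2\omega}{1+2\omega}\,\Big\|\,\tau\Big)=\int_0^{\ln2}\frac{r\,\omega e^r}{(1+\omega e^r)^2}\,dr\ge0.03\min\{\omega,1/\omega\}\ge\frac Ln .$$
So $\Pr[|T|>t]\le\delta$. By group privacy, the laws $P_0,P_1$ of $(T,\tilde d_T)$ satisfy $P_0(E)\le e^{8\epsilon}P_1(E)+11\delta$ for all events $E$, and likewise with the roles exchanged.

The measure $(P_0-e^{8\epsilon}P_1)_+$ is at most $P_0$ and has mass at most $11\delta$. By Cauchy–Schwarz, every nonnegative function $X$ of the view satisfies
$$\mathbb E_0X\le e^{8\epsilon}\,\mathbb E_1X+\sqrt{11\delta\,\mathbb E_0X^2}.\tag{6}$$

*Step 3: two statistics.* Put
$$\gamma=8\epsilon,\qquad x=1-\gamma,\qquad \nu=\gamma^2/\omega,\qquad z=e^{-2\nu},\qquad y=z/x .$$
Then $\nu\le\gamma/2$, $x\le z\le1$ and $\gamma\le\tau$. Let $V_A,V_B$ be the numbers of people counted by $F_A,F_B$ who lie in $T$. Define
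$$X_1=\Big(1-\frac\gamma\tau\Big)^{V_A}\Big(1+\frac{y-1}{\tau}\Big)^{V_B},\qquad X_2=\Big(1-\frac{1-z}{\tau}\Big)^{V_B}\in[0,1].$$
Given $\tilde d$, their means are $x^{F_A-F_B}z^{F_B}$ and $z^{F_B}$. Since $(y-1)/y\le\gamma$,
$$\mathbb E[X_1^2\mid\tilde d]\le(x^2+\nu)^{F_A}\big(y^2(1+\nu)\big)^{F_B}\le2 .$$
For the last step, the product of the two bases is at most $z^2e^{3\nu}\le1$, the first base lies in $[1/2,1]$, and $F_A\ge F_B-1$.

Let $\mu_i=\mathbb E_iz^{F_B}$. Privacy applied to $X_2$ gives $\mu_1\le e^{8\epsilon}\mu_0+11\delta$.

*Step 4: accuracy on $S$.* Let $\mathbb E_i^*$ denote expectation after reweighting by $z^{F_B}/\mu_i$. We use the fact that reweighting a variable by a decreasing function of itself cannot increase its mean.

Under $q^0$, put $F=F_B+K$. Exchangeability gives $\mathbb E_0[K\mid F]=8F/m$. Hence
$$\mathbb E_0^*K\le z^{-8}\,\frac{\mathbb E_0[Kz^F]}{\mathbb E_0z^F}\le z^{-8}\,\frac{8R}m\le1 .$$
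Under $q^1$, there are at most $F_B+9$ zeros in $A\cup S$, by (5). Exchangeability gives $\mathbb E_1[8-K\mid F_B]\le8(F_B+9)/m$. Hence $\mathbb E_1^*[8-K]\le8(R+17)/m\le1$.

By (5), Jensen's inequality and the bound $x^K\le x^8+\gamma(8-K)$,
$$\mathbb E_0X_1\ge x^2\mu_0,\qquad\mathbb E_1X_1\le x^{-1}(x^8+\gamma)\mu_1 .$$

*Step 5: conclusion.* Substituting in (6) gives
$$\big(x^2-e^{16\epsilon}x^{-1}(x^8+\gamma)\big)\mu_0\le O(\sqrt\delta).$$
The coefficient is $16\epsilon+O(\epsilon^2)$. So $\mu_0=O(\sqrt\delta/\epsilon)=O(\delta^{1/4})$. By Jensen's inequality, $\mu_0\ge e^{-2\nu R}$. Therefore $2\nu R\ge L/8$, that is, $R\ge\omega L/(1024\epsilon^2)$. $\square$

### 4.2 A lottery that matches it

The algorithm publishes private cutoffs and then restores parity within a small random pool. Let $C$ be a large absolute constant, and put
$$\Lambda=10\ln(n/\delta),\qquad\vartheta=1-\frac t{2m},\qquad\alpha=Ck\Lambda\Big(\frac1{\epsilon m}+\frac{t}{\epsilon^2m^2\vartheta}\Big).$$
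If $\alpha>1/2$, reject everyone. Otherwise proceed as follows.

1. Let $V(r)$ be the best utility from fractionally accepting $rn_a$ people in each group. Choose $r\in\{0,1/n,\dots,1\}$ by the $(\epsilon/4)$-private exponential mechanism with quality $V(r)$.
2. In each group, choose $\theta_a\in\Theta$ by the $(\epsilon/4)$-private exponential mechanism with quality $-|H_a-rn_a|$, where $H_a$ is the number of keys above $\theta_a$.
3. Put each person in the pool independently with probability $\alpha$. Outside the pool, accept exactly those above their group's cutoff.
4. Set $\rho=(1-\alpha)r+\alpha/2+\xi$, where $\xi$ is Laplace with scale $4/(\epsilon m)$. In each group, accept a uniformly random subset of the pool, of the size that brings the total to $\lfloor\rho n_a\rfloor$. If this is impossible, or $\rho\notin[0,1]$, reject everyone.

**Theorem 4.** For $k\ge2$, $0<\epsilon\le1$, $0<\delta\le1/2$ and $t<2m$, this algorithm is exactly fair and $(\epsilon,\delta,t)$-private, and its regret is $O(\min\{1,\alpha\}\,n)$.

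For $k=2$ and $n=2m$, we have $\alpha n=O\big(\Lambda/\epsilon+t\Lambda/(\epsilon^2(n-t))\big)$. This matches Theorem 3 throughout that theorem's range.

**Proof.** Exact fairness holds by construction, and the case $\alpha>1/2$ is immediate. Considering $t<m$ and $t\ge m$ separately gives
$$\alpha\vartheta m\ge Ck\Lambda/(2\epsilon),\qquad\alpha\vartheta m^2\ge Ck\Lambda t/\epsilon^2.\tag{7}$$

*Steps 1 and 2.* By linear programming duality, group $a$ contributes
$$\min_{z\in[-1,1]}\sum_{i\in Z_a}\big(rz+(s_i-z)_+\big)$$
to $V(r)$. Each summand lies in $[-1,2]$, so $V(r)$ has sensitivity at most 3. The quality in Step 2 has sensitivity 1, and a neighbor affects only one group. So the outputs of these two steps are together $(\epsilon/2)$-differentially private. By Fact 2, except with probability $(k+1)e^{-\Lambda}$,
$$V(r)\ge\mathrm{OPT}-O(k+\Lambda/\epsilon),\qquad|H_a-rn_a|=O(\Lambda/\epsilon)\ \text{ for all }a.\tag{8}$$

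*The pool.* Fix neighbors $Z,Z'$ at a person $j$ in group 1, a coalition $T$, and outputs of Steps 1 and 2 that satisfy (8) for $Z$. Use the same pool coins on both databases. Put $t_a=|T\cap Z_a|$. Call group $a$ *light* if $t_a\le t/2$. At most one group is not light, and a light group has $n_a-t_a\ge\vartheta n_a$.

Leaving out $j$, let $L_a$ count the pooled members of group $a$. Of these, let $p_a$ lie in $T$ and $w_a$ lie outside $T$. Let $O_a$ count those accepted outside the pool, again leaving out $j$. By Fact 3, (7) and (8), the following hold except with probability $O(k)e^{-\Lambda}$:
$$|L_a-\alpha n_a|\le0.01\alpha n_a,\qquad|O_a-(1-\alpha)rn_a|\le0.01\alpha n_a,\qquad p_a=O(\alpha t_a+\Lambda),$$
and $w_a\ge\alpha\vartheta n_a/2$ for every light group. Fix such a pool.

Except with probability $e^{-\Lambda}$, we also have $|\xi|\le0.01\alpha$. Then Step 4 accepts between one third and two thirds of each group's pool. This stays true if $j$ is left out, $Z$ is replaced by $Z'$, or $\rho$ moves by $1/m$. In particular, the algorithm does not fall back to rejecting everyone.

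*Matching the two runs.* Let $\pi(b\mid\rho)$ and $\pi'(b'\mid\rho)$ be the laws of $j$'s decision on $Z$ and $Z'$. Draw $(\rho,b,b')$ from the density of $\rho$ multiplied by $\pi\pi'$. The run on $Z$ uses $(\rho,b)$, and the run on $Z'$ uses $(\rho,b')$. Given these values, the other accepted members of the pools form independent uniform subsets. Their sizes on $Z$ are
$$Y_1=\lfloor\rho n_1-b\rfloor-O_1,\qquad Y_a=\lfloor\rho n_a\rfloor-O_a\quad(a\ge2).$$
On $Z'$, replace $n_1,b$ by $n_1',b'$.

We match $(\rho,b,b')$ on $Z$ with $(\rho',b,b')$ on $Z'$. If group 1 is light, take $\rho'=\rho$, so that only $Y_1$ changes. Otherwise, define $\rho'$ by $\rho'n_1'-b'=\rho n_1-b$, so that $Y_1$ is unchanged and $|\rho'-\rho|\le1/n_1'$. In both cases only light groups change, and $Y_a$ changes by at most $\sigma_a=2n_a/m$.

For $|\xi|\le0.01\alpha$, this injective change of variables costs a factor of at most $\exp(\epsilon/4+O(1/(\alpha m)))$. The Laplace density contributes $e^{\epsilon/4}$, and the Jacobian contributes $1+1/m$. Each of $\pi,\pi'$ is either a fixed point mass, or a Bernoulli law whose parameter lies in $[1/3,2/3]$ and moves by $O(1/(\alpha m))$.

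*Comparing the views.* For light groups, put $\chi_a^2=p_a\Lambda/(L_aw_a)$. By Cauchy–Schwarz and (7),
$$\Big(\sum_{a\text{ light}}\sigma_a\chi_a\Big)^2=O\Big(\frac{k\Lambda(\alpha t+k\Lambda)}{\alpha^2\vartheta m^2}\Big)=O(\epsilon^2/C).$$
By Lemma 4 in the appendix, the matched views have likelihood ratio at most $\exp(O(\epsilon/\sqrt C))$, outside an event of probability $2ke^{-2\Lambda}$. Decisions of coalition members outside the pool are identical in the two runs.

For large $C$, the total privacy loss is at most $\epsilon$. The discarded events have total probability $O(k)e^{-\Lambda}\le\delta/n$.

*Regret.* By (8), following the cutoffs loses $O(k\Lambda/\epsilon)=O(\alpha n)$. The pool changes at most $\alpha n$ decisions in expectation, and the discarded events cost $O(1)$. $\square$

## 5 Privatizing equal opportunity without losing exactness

### 5.1 Brief summary

Hardt, Price and Srebro [HPS] equalize true positive rates by randomizing a classifier separately in each group. Jagielski et al. [J+] privatize this correction with noisy statistics, which makes fairness approximate. We compute the correction from the true statistics and expose it only through queries, in the private prediction model of Dwork and Feldman [DF].

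In this section a database consists of labeled entries $(x,a,y)$. It is admissible if each group has at least $m$ entries with $y=1$. Neighbors differ by adding or removing an entry, or by changing its features $x$.

A randomized classifier is a function $p(x,a)\in[0,1]$. Write $\ell^Z(p)$ for its error rate on $Z$ and $\gamma_a^Z(p)$ for its true positive rate in group $a$. Let $\Gamma^Z(p)=\max_a\gamma^Z_a(p)-\min_a\gamma^Z_a(p)$. Equal opportunity means $\Gamma^Z(p)=0$, with no rounding.

The learner keeps $p$ secret and answers each query $(x,a)$ with an independent coin of bias $p(x,a)$. It is *$\epsilon$-private for $t$ queries* if, for every adaptive strategy making at most $t$ queries, the transcript is $\epsilon$-differentially private on admissible neighbors. Here the queries may include any person's own features.

### 5.2 The threshold is $\epsilon m$ queries

**Theorem 5.** For all $\epsilon,\eta>0$ there is $c>0$ such that the following holds for $k=2$, $m\ge1/c$ and $t\ge(\epsilon+\eta)m$. Let $h$ accept a feature value $x^+$ and reject another value $x^-$, in both groups. Suppose a learner is $\epsilon$-private for $t$ queries and always has $\Gamma^Z(p)\le c$. Then there is an admissible $Z$ of size $4m$ with $\Gamma^Z(h)=0$ and $\mathbb E\,\ell^Z(p)>\ell^Z(h)+c$.

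**Proof.** Let $J=\lfloor\eta m/(4(\epsilon+\eta))\rfloor$ and $\zeta=J/m$. In $Z$, each group has $m-J$ positives at $x^+$, $J$ positives at $x^-$, and $m$ negatives at $x^-$. Then $\Gamma^Z(h)=0$. Put $e_1=1-p(x^+,1)$ and $e_2=p(x^-,2)$. Counting errors gives
$$\ell^Z(p)-\ell^Z(h)\ge(e_1+e_2)/8 .$$
Obtain $Z^*$ by moving the $J$ positives of group 1 from $x^-$ to $x^+$. On $Z^*$, the bound on $\Gamma$ forces $e_1+\zeta e_2\ge\zeta-c$.

Query $(x^+,1)$ a total of $t_1=\lceil(\epsilon+\eta/2)m\rceil$ times, and $(x^-,2)$ a total of $\lceil\zeta t_1\rceil$ times. For large $m$, this is at most $(\epsilon+\eta)m$ queries. Consider the event that every answer agrees with $h$. On $Z^*$ its probability is at most $e^{-t_1(\zeta-c)}$.

Suppose the expected excess error on $Z$ is at most $c$. Then $e_1+e_2\le16c$ with probability at least $1/2$. For small $c$, the event then has probability at least $\frac12e^{-32c(\epsilon+\eta)m}$ on $Z$. Group privacy gives
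$$\tfrac12e^{-32c(\epsilon+\eta)m}\le e^{\epsilon J-t_1(\zeta-c)}\le e^{-\eta J/2+c(\epsilon+\eta)m}.$$
This is false when $c$ is small enough and $m\ge1/c$. $\square$

Now let $\mathcal H$ be a finite class of binary classifiers, and suppose $\Delta:=\epsilon m-t>0$.

1. Choose $h\in\mathcal H$ with probability proportional to $\exp\big(-\Delta(\ell^Z(h)+\Gamma^Z(h))/8\big)$, as in [CGKM]. Write $\gamma_a=\gamma_a^Z(h)$.
2. Draw independent exponential variables $\xi_1,\xi_0$ with mean $4/\Delta$. Put $U=\max_a\gamma_a+\xi_1$ and $V=\min_a\gamma_a-\xi_0$.
3. Use the classifier
$$p(x,a)=\frac{h(x,a)+U-\gamma_a}{1+U-V}.$$

As in the sparse vector technique [DR], the noise is drawn once and kept hidden.

**Theorem 6 (Exactly fair private learner).** On admissible databases, this learner always satisfies $\Gamma^Z(p)=0$, is $\epsilon$-private for $t$ queries, and has
$$\mathbb E\,\ell^Z(p)\le\min_{h\in\mathcal H}\big(\ell^Z(h)+\Gamma^Z(h)\big)+\frac{8(\ln|\mathcal H|+1)}{\epsilon m-t}.$$

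**Proof.** Every group has true positive rate $U/(1+U-V)$. Since $0\le U-\gamma_a\le U-V$, we have $p\in[0,1]$ and
$$|p-h|\le U-V=\Gamma^Z(h)+\xi_0+\xi_1 .$$
The objective in Step 1 has sensitivity at most $2/m$. So Fact 2 gives the error bound, and shows that $h$ is $\Delta/(2m)$-differentially private.

Fix $h$. The probabilities of answering 1 and 0 have numerators
$$h(x,a)+U-\gamma_a\qquad\text{and}\qquad1-h(x,a)+\gamma_a-V,$$
and common denominator $1+U-V\ge1$. Passing to a neighbor moves at most one rate $\gamma_a$, by an amount $\sigma\le1/m$. If that rate rises, match $(U,V)$ with $(U+\sigma,V)$. If it falls, match $(U,V)$ with $(U,V-\sigma)$.

In both cases no numerator decreases, in any group, and the denominator grows by $\sigma$. So the probability of each transcript is multiplied by at least $(1+1/m)^{-t}\ge e^{-t/m}$.

The matching translates $(\xi_0,\xi_1)$ by a fixed vector in $[0,1/m]^2$. It therefore stays within the support, and multiplies the density by at least $e^{-\Delta/(2m)}$. The total privacy loss is at most $\Delta/(2m)+\Delta/(2m)+t/m=\epsilon$. $\square$

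## 6 Appendix

**Fact 1 (Group privacy [DR]).** Along a chain of $J$ neighbors, an $(\epsilon,\delta)$ guarantee implies a $(J\epsilon,Je^{J\epsilon}\delta)$ guarantee. For coalition privacy, the changed people must lie outside $T$.

**Fact 2 (Exponential mechanism [MT, DR]).** Let $q$ have sensitivity $D$ on a finite range $\mathcal R$. Sampling with probability proportional to $e^{\epsilon q/(2D)}$ is $\epsilon$-differentially private. The shortfall from the maximum of $q$ is at most $2D\ln|\mathcal R|/\epsilon$ in expectation, and at most $2D(\ln|\mathcal R|+\Lambda)/\epsilon$ with probability at least $1-e^{-\Lambda}$.

**Fact 3 (Chernoff–Hoeffding bounds [H]).** A binomial variable with mean $\mu$ is within $\sqrt{2\mu\Lambda}+\Lambda$ of $\mu$, except with probability $2e^{-\Lambda}$. For $r\ge\tau$, we have $\Pr[\mathrm{Bin}(n,\tau)\ge rn]\le e^{-n\,\mathrm{KL}(r\|\tau)}$. The moment generating function of a hypergeometric variable with $p$ draws is at most that of the corresponding binomial. Such a variable is within $\sqrt{p\Lambda}$ of its mean, except with probability $2e^{-2\Lambda}$.

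**Lemma 4.** Let $Q_Y$ be the law of the restriction, to $p$ fixed positions, of a uniform $Y$-subset of $[L]$. Let $w=L-p\ge1$, let $\Lambda,\sigma\ge1$, and put $\chi=\sqrt{p\Lambda/(Lw)}$. Suppose $Y,Y'\in[L/3,2L/3]$, $|Y-Y'|\le\sigma$ and $\sigma\chi\le1/50$. Then $|\ln(Q_Y/Q_{Y'})|\le11\sigma\chi$ outside a set of $Q_Y$-probability $2e^{-2\Lambda}$.

**Proof.** Let $v$ be the number of ones seen. Apply Fact 3 to the seen or the unseen positions, whichever are fewer. Outside a set of the stated probability,
$$|v-pY/L|\le\sqrt{\Lambda\min\{p,w\}} .$$
A view with $v$ ones has probability $Q_X=\binom w{X-v}\big/\binom LX$. For consecutive integers $X,X+1$ between $Y$ and $Y'$,
$$\ln\frac{Q_{X+1}}{Q_X}=\operatorname{logit}\frac{X+1}{L+1}-\operatorname{logit}\frac{X-v+1}{w+1}.$$
The first argument lies in $[1/3,2/3]$. Using $\min\{p,w\}\le2pw/L$, the two arguments differ by
$$\frac{|v-p(X+1)/(L+1)|}{w+1}\le\frac{\sqrt{\Lambda\min\{p,w\}}}{w}+\frac{2\sigma p}{Lw}\le\sqrt2\,\chi+2\sigma\chi^2\le2\chi .$$
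So both lie in $[1/4,3/4]$, where the logit is $16/3$-Lipschitz. Summing over at most $\sigma$ steps proves the lemma. $\square$
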